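# On the Hessian Spectra of Embedded and Quotient Geometries at Non-stationary Points in Fixed-rank Matrix Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Li and Zhang proved that, in fixed-rank matrix optimization, the Hessian eigenvalues under the embedded and the quotient geometries sandwich each other at first-order stationary points. They asked whether a connection exists elsewhere. We prove sandwich inequalities at every point and for every objective, after shifting the eigenvalue index by an amount that depends only on the rank $r$. We find the optimal gap coefficients and the optimal additive error. For the Bures–Wasserstein geometry the error is zero however large the gradient is, and the smallest possible shift is exactly $r(r+1)/2$. In a class containing all five quotient families of Luo, Li and Zhang, we determine every metric with zero error. These metrics are parametrized by symmetric convex functions of the log singular values, and they include the metrics of deep linear networks. Every other metric in the class needs a shift that grows linearly with the matrix size before the error disappears. Finally, only multiples of the embedded metric satisfy the original inequality at every point.

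## 1 Introduction

An optimization problem on a manifold has no gradient or Hessian until a Riemannian geometry is chosen. For matrices of fixed rank, the usual choices are the embedded geometry and the quotient geometries that come from matrix factorizations. We compare them for the problems

$$\text{PSD case:}\qquad \min f(X)\quad\text{over } X\in\mathbb S^{p\times p},\ X\succeq0,\ \operatorname{rank}X=r,\tag{1}$$

$$\text{general case:}\qquad \min f(X)\quad\text{over } X\in\mathbb R^{p_1\times p_2},\ \operatorname{rank}X=r,\tag{2}$$

where $f$ is of class $C^2$. We set $p_1=p_2=p$ in (1) and assume $1\le r<\min(p_1,p_2)$ throughout.

Let $\lambda_1\ge\dots\ge\lambda_d$ and $\mu_1\ge\dots\ge\mu_d$ be the Hessian eigenvalues at $X$ under the embedded geometry and under a quotient geometry. The main theorem of Luo, Li and Zhang [LLZ21a] treats five families of quotient geometries. It states that, at a first-order stationary point (FOSP), $\mu_i$ lies between $a\lambda_i$ and $b\lambda_i$ for explicit gap coefficients $0<a\le b$. Second-order stationary points and strict saddles therefore agree. The iterates of an algorithm are generally not stationary, however, and the first open question of [LLZ21a] concerns such points.

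Away from FOSPs, even the signs of $\lambda_i$ and $\mu_i$ can differ. We show that the disagreement is highly structured. Consider the *sandwich inequality with shift $k$, error $\varepsilon\ge 0$ and coefficients $(a,b)$*:

$$\min(a\lambda_{i+k},\,b\lambda_{i+k})-\varepsilon\ \le\ \mu_i\ \le\ \max(a\lambda_{i-k},\,b\lambda_{i-k})+\varepsilon .\tag{3}$$

Each side is required whenever its indices lie in $\{1,\dots,d\}$. The inequality of [LLZ21a] has $k=\varepsilon=0$. Put

$$n=\min(p_1,p_2)-r,\qquad s=\begin{cases}r(r+1)/2&\text{in the PSD case},\\ r^2&\text{in the general case}.\end{cases}$$

**Theorem 1 (Informal results).** Consider any quotient geometry of [LLZ21a], with arbitrary admissible weights, or any orthogonally invariant metric.

- Inequality (3) holds for every $f$ at every point, with shift at most $3r^2$. Shift $s$ suffices for invariant metrics. The coefficients and the error are explicit, and they remain optimal for all larger shifts below $n-r$ (Theorem 3).
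- At each point, the least shift for which (3) holds with zero error for all $f$ is either at most $s$ or at least $n-1$ (Theorem 4).
- The explicit error vanishes identically if and only if the metric comes from a convex potential of the log singular values (Theorem 5). For the Bures–Wasserstein metric the least shift is exactly $s$ (Theorem 7).
- Among all Riemannian metrics, only constant multiples of the embedded metric allow $k=\varepsilon=0$ everywhere (Theorem 6, with $p\ge3$ in the PSD case).

For example, the embedded and the Bures–Wasserstein Hessians act on a space of dimension about $pr$. Yet their numbers of negative eigenvalues never differ by more than $r(r+1)/2$, and this bound is attained.

### 1.1 Related Literature

First, several works compare formulations of low-rank optimization. Besides [LLZ21a], the paper [LLZ21b] proves sandwich inequalities between the embedded and the factorized formulations, again at FOSPs. Levin, Kileel and Boumal study how stationary points [LKB22] and approximately critical points [LKB21] behave under parametrizations.

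Second, some estimates are known away from stationarity. Zheng, Huang, Vandereycken and Zhang [ZHVZ22] realize the embedded PSD metric as a quotient metric. They bound Hessian Rayleigh quotients under three metrics near a minimizer of a well-conditioned objective. Luo and García Trillos [LG22] describe the global Bures–Wasserstein landscape under restricted strong convexity and smoothness. Nguyen [Ngu20] computes Levi-Civita connections for a family of fixed-rank quotient metrics. Our inequalities compare the two spectra eigenvalue by eigenvalue, with no condition on $f$ or on its gradient.

Third, particular metrics in our classification are known. They include the Bures–Wasserstein metric [MA20], the deep linear network metrics [BRTW19], their two-layer variants with relaxed balance [MPG25], and the desingularization metrics [RB24]. For deep linear networks, identity (12) below appears as a pair of evolution equations in the proof of [BRTW19, Proposition 12]. To our knowledge, its consequence for Hessian spectra and the classification of its solutions are new. The answer resembles the classical correspondence between invariant plurisubharmonic functions and convex functions [Nee99], which we do not use.

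Finally, two of our tools are classical. Theorem 2 combines the min–max arguments behind Ostrowski's theorem and Cauchy interlacing [HJ13, Chapter 4]. Theorem 6 follows the standard route from equal connections to a parallel tensor [KN63].

### 1.2 Organization of the Paper

Section 2 gives a general comparison procedure, and Section 3 puts the fixed-rank geometries in a common form. Section 4 contains the main theorems. Sections 5 and 6 specialize them to (1) and (2), and Section 7 concludes. Two proofs are deferred to Appendix A.

### 1.3 Notation and Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\|\cdot\|$ for the spectral norm. The nonzero singular values of $X$ are $\sigma_1\ge\dots\ge\sigma_r$. The symmetric and skew parts of a square matrix are denoted by $\operatorname{Sym}$ and $\operatorname{Skew}$, and $\mathrm{St}(r,p)$ is the Stiefel manifold. The divided difference of $\varphi$ is $\varphi[x,y]=(\varphi(x)-\varphi(y))/(x-y)$, with $\varphi[x,x]=\varphi'(x)$.

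Metrics are smooth, and every Hessian is taken with respect to the Levi-Civita connection of its metric. Three geometries in [LLZ21a] use a horizontal space that is not orthogonal to the vertical space. For these we compute the Hessian directly from the quotient metric, rather than by projecting the connection of the total space. The distinction disappears at FOSPs.

## 2 A General Procedure for Comparing Riemannian Hessians at Every Point

Let $\mathcal M$ be a $d$-dimensional submanifold of a Euclidean space, with second fundamental form $\mathrm{II}$. The embedded gradient $G=\operatorname{grad}f(X)$ is the tangent part of $\nabla f(X)$, and

$$\operatorname{Hess}f[\xi,\xi]=\nabla^2f[\xi,\xi]+\langle\nabla f,\mathrm{II}(\xi,\xi)\rangle .$$

A quotient representation of $\mathcal M$ is diffeomorphic to $\mathcal M$, so its metric can be transported to a metric $g$ on $\mathcal M$. The $\mu_i$ are then the eigenvalues of $\operatorname{Hess}_gf$ relative to $g$.

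Define $\mathcal A$ on $T_X\mathcal M$ by $g(\mathcal A\xi,\eta)=\langle\xi,\eta\rangle$, and let $\alpha\le\beta$ be its extreme eigenvalues. Then $\operatorname{grad}_gf=\mathcal AG$, and $\alpha,\beta$ are the best constants in $\alpha g(\xi,\xi)\le\|\xi\|_F^2\le\beta g(\xi,\xi)$.

For constant vector fields in a chart $\psi$, set

$$\Gamma_g(\xi,\eta)=\partial_\xi g(\xi,\eta)-\tfrac12\partial_\eta g(\xi,\xi).$$

The Koszul formula gives $\operatorname{Hess}_gf[\xi,\xi]=\partial_\xi^2(f\circ\psi)-\Gamma_g(\xi,\operatorname{grad}_gf)$. Writing $e$ for the embedded metric, we obtain

$$E_G(\xi):=\operatorname{Hess}_gf[\xi,\xi]-\operatorname{Hess}f[\xi,\xi]=\Gamma_e(\xi,G)-\Gamma_g(\xi,\mathcal AG).\tag{4}$$

This quadratic form depends on $f$ only through $G$, and it is linear in $G$. Let $\delta_1\ge\dots\ge\delta_d$ be its eigenvalues relative to $g$. For $0\le k<d$, define

$$\varepsilon_k(G)=\max(\delta_{k+1},-\delta_{d-k},0),\qquad \kappa(X)=\max_{G\in T_X\mathcal M}\#\{i:\delta_i>0\}.$$

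**Theorem 2 (Shifted Sandwich Inequalities).** Fix $X\in\mathcal M$.

1. Suppose that $a\,g(\xi,\xi)\le\|\xi\|_F^2\le b\,g(\xi,\xi)$ and $|E_G(\xi)|\le\varepsilon g(\xi,\xi)$ on a subspace of codimension at most $k$. Then (3) holds.
2. For each $k$, (3) holds with coefficients $(\alpha,\beta)$ and error $\varepsilon_k(G)$.
3. For $f=\langle G,\cdot\rangle$, no smaller error is possible at shift $k$, whatever the coefficients.
4. The least shift at which (3) holds with zero error for all $f$ is $\kappa(X)$. This is also the largest possible difference between the numbers of negative eigenvalues of the two Hessians. That difference is attained by an objective $\frac12\|\cdot-M\|_F^2$.

**Proof of Theorem 2.** (1) Let $i>k$. Consider the given subspace, the span of the eigenvectors for $\mu_1,\dots,\mu_i$, and the span of the eigenvectors for $\lambda_{i-k},\dots,\lambda_d$. Their codimensions sum to at most $k+(d-i)+(i-k-1)<d$. So they share a vector $\xi$ with $g(\xi,\xi)=1$, and

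$$\mu_i\le\operatorname{Hess}f[\xi,\xi]+E_G(\xi)\le\lambda_{i-k}\|\xi\|_F^2+\varepsilon .$$

This gives the upper bound, using only $E_G\le\varepsilon g$. Applying it to $-f$ gives the lower bound.

(2) For the upper bound, use the span of the eigenvectors for $\delta_{k+1},\dots,\delta_d$ in the argument above. For the lower bound, use those for $\delta_1,\dots,\delta_{d-k}$.

(3) Since $G$ is tangent, $\operatorname{Hess}f(X)=0$ and $\mu_i=\delta_i$. Inequality (3) then requires $\delta_{k+1}\le\varepsilon$ and $\delta_{d-k}\ge-\varepsilon$.

(4) The first claim follows from parts 2 and 3 and from $E_{-G}=-E_G$. With shift $\kappa$ and zero error, $\lambda_i<0$ implies $\mu_{i+\kappa}<0$, and $\mu_i<0$ implies $\lambda_{i+\kappa}<0$. Thus the two counts differ by at most $\kappa$.

For attainment, let $G$ achieve the maximum defining $\kappa$, and put $M=X+tG$. The embedded Hessian of $\frac12\|\cdot-M\|_F^2$ at $X$ is the identity. The other Hessian is $\|\xi\|_F^2-tE_G(\xi)$, which has $\kappa$ negative eigenvalues for large $t$. ∎

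At a FOSP we have $E_G=0$, so part 2 with $k=0$ recovers the sandwich inequalities of [LLZ21a]. At other points, the task is to determine the structure of $E_G$.

## 3 Embedded and Quotient Geometries as Block Metrics

From now on, $\mathcal M$ is the feasible set of (1) or (2).

### 3.1 A Common Form for the Metrics

A *frame* at $X$ is a triple $(U,B,V)$ with $X=UBV^\top$, where $U\in\mathrm{St}(r,p_1)$, $V\in\mathrm{St}(r,p_2)$ and $B$ is invertible. It is an *SVD frame* if $B$ is positive diagonal. Each tangent vector has a unique expression

$$\xi=\Theta_1BV^\top+USV^\top+UB\Theta_2^\top,\qquad U^\top\Theta_1=0,\quad V^\top\Theta_2=0.\tag{5}$$

We write $\xi=(\Theta_1,S,\Theta_2)$. Let $\mathcal C=\{\Theta_1=0,\Theta_2=0\}$ and $\mathcal D=\{S=0\}$, so that $\dim\mathcal C=\operatorname{codim}\mathcal D=s$.

We call $g$ a *block metric* if

$$g(\xi,\xi)=\gamma(S,S)+\sum_{j=1}^2\operatorname{tr}(\Theta_jN_j\Theta_j^\top).\tag{6}$$

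Here the inner product $\gamma$ and the positive definite $r\times r$ matrices $N_j$ may depend on the whole frame. A change of frame to $(UO_1,O_1^\top BO_2,VO_2)$ preserves the form (6) and replaces $N_j$ by $O_j^\top N_jO_j$. We call $g$ *invariant* if $\gamma,N_1,N_2$ depend only on $B$.

**Convention for the PSD case.** We take $V=U$, $B\succ0$, $S=S^\top$, $\Theta_2=\Theta_1$, $N_2=N_1$ and $O_2=O_1$. The formulas below then cover both cases.

The embedded metric has $\gamma=\langle\cdot,\cdot\rangle$, $N_1^e=BB^\top$ and $N_2^e=B^\top B$. For a block metric, $\mathcal A$ therefore acts by

$$S\mapsto\mathcal A_0S,\qquad\Theta_j\mapsto\Theta_jN_j^eN_j^{-1},\qquad\text{where }\gamma(\mathcal A_0S,T)=\langle S,T\rangle .$$

**Proposition 1 (Block Form of the Geometries).** Every quotient geometry of [LLZ21a] is a block metric. Every metric preserved by all maps $X\mapsto Q_1XQ_2^\top$, with $Q_1,Q_2$ orthogonal (and equal in the PSD case), is an invariant block metric.

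**Proof of Proposition 1.** We recall each geometry and record its blocks. Subscripted $W$ and $V$ denote positive definite weights, which transform so that the metric descends to the quotient.

*Full-rank factorizations.* For $X=LR^\top$, the total space has metric $\operatorname{tr}(W_{L,R}\theta_L^\top\theta_L)+\operatorname{tr}(V_{L,R}\theta_R^\top\theta_R)$, and the horizontal space is orthogonal to the fibers. Pushing the gradient forward gives

$$\mathcal AG=LV_{L,R}^{-1}L^\top G+GRW_{L,R}^{-1}R^\top .$$

Put $A_1=U^\top LV_{L,R}^{-1}L^\top U$ and $A_2=V^\top RW_{L,R}^{-1}R^\top V$. Then (6) holds with

$$\mathcal A_0S=A_1S+SA_2,\qquad N_1=BA_2^{-1}B^\top,\qquad N_2=B^\top A_1^{-1}B.$$

For $X=YY^\top$ with metric $\operatorname{tr}(W_Y\theta^\top\theta)$, the same formulas hold with $A_1=A_2=2U^\top YW_Y^{-1}Y^\top U$.

*PSD polar factorization $X=UBU^\top$.* The horizontal lift of $\xi$ is $(\Theta_1,S)$. The metric is (6) with $N_1=V_B/2$ and $\gamma(S,S)=\operatorname{tr}(W_BSW_BS)$.

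*General polar factorization $X=UBV^\top$, $B\succ0$.* Horizontal vectors are $(\Theta_1+U\Omega,\theta_B,\Theta_2-V\Omega)$, with $\Omega$ skew and $\theta_B$ symmetric. The relation $S=\theta_B+\Omega B+B\Omega$ determines $(\Omega,\theta_B)$ from $S$. The metric is (6) with $N_1=N_2=I$ and $\gamma(S,S)=2\|\Omega\|_F^2+\operatorname{tr}(B^{-1}\theta_BB^{-1}\theta_B)$.

*Subspace-projection factorization $X=UY^\top$.* Here $Y=VB^\top$, and the horizontal lift is $(\theta_U,\theta_Y)=(\Theta_1,VS^\top+\Theta_2B^\top)$. The metric $\operatorname{tr}(V_Y\theta_U^\top\theta_U)+\operatorname{tr}(W_Y\theta_Y^\top\theta_Y)$ gives $N_1=V_Y$, $N_2=B^\top W_YB$ and $\gamma(S,S)=\operatorname{tr}(S^\top W_YS)$.

*Orthogonally invariant metrics.* Orthogonal maps that fix the columns of $U$, respectively $V$, fix $X$ and $S$. They act on $\Theta_1$, respectively $\Theta_2$, by left multiplication. Sign changes show that the blocks are orthogonal. A bilinear form on $\mathbb R^m$ that is invariant under the orthogonal group is a multiple of the dot product. Applying this to each pair of columns of $\Theta_j$ gives (6). Invariance also removes the dependence on $U$ and $V$. ∎

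### 3.2 The Difference of the Riemannian Hessians

For a function of the frame, $D[\xi]$ denotes the derivative in the direction $(\dot U,\dot B,\dot V)=(\Theta_1,S,\Theta_2)$. Put $G_0=U^\top GV=U^\top\nabla f(X)V$, and define the symmetric $r\times r$ matrices

$$\Lambda_1(G)=\tfrac12DN_1[\mathcal AG]-\operatorname{Sym}(G_0B^\top),\qquad\Lambda_2(G)=\tfrac12DN_2[\mathcal AG]-\operatorname{Sym}(B^\top G_0).\tag{7}$$

They transform like $N_j$ under a change of frame.

**Proposition 2 (Hessian Difference for Block Metrics).** Let $\xi=(\Theta_1,S,\Theta_2)$ and $\eta=(H_1,T,H_2)$. Set $\rho(\Theta,H)=\operatorname{Skew}(\Theta_1^\top H_1)B-B\operatorname{Skew}(\Theta_2^\top H_2)$. In a chart that does not depend on $g$, every block metric satisfies at $X$

$$\begin{aligned}\Gamma_g(\xi,\eta)={}&D\gamma[\xi](S,T)-\tfrac12D\gamma[\eta](S,S)+2\gamma(S,\rho(\Theta,H))\\&+\sum_j\Big(\operatorname{tr}(\Theta_j\,DN_j[\xi]\,H_j^\top)-\tfrac12\operatorname{tr}(\Theta_j\,DN_j[\eta]\,\Theta_j^\top)\Big).\end{aligned}\tag{8}$$

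In particular, if $\mathcal AG=(H_1,T,H_2)$ and $\xi\in\mathcal D$, then

$$E_G(\xi)=\sum_j\operatorname{tr}\big(\Theta_j\Lambda_j(G)\Theta_j^\top\big)-\sum_j\operatorname{tr}\big(H_j^\top\Theta_j\,DN_j[\xi]\big).\tag{9}$$

The last sum vanishes if $g$ is invariant.

**Proof of Proposition 2.** For $U^\top Z_1=0$, let $U(Z_1)=(U+Z_1)(I+Z_1^\top Z_1)^{-1/2}$, and define $V(Z_2)$ likewise. The map

$$\psi(Z_1,B',Z_2)=U(Z_1)B'V(Z_2)^\top$$

has differential (5) at $(0,B,0)$, so it is a chart. Write $O_2$ for terms that vanish to second order at this point.

The derivative of $U(Z_1)$ along $\Theta_1$ is $\dot U=\Theta_1-U\operatorname{Sym}(Z_1^\top\Theta_1)+O_2$. Hence

$$U(Z_1)^\top\dot U=\operatorname{Skew}(Z_1^\top\Theta_1)+O_2 .$$

The part of $\dot U$ orthogonal to $U(Z_1)$ is $\Theta_1-UZ_1^\top\Theta_1+O_2$, whose Gram matrix is $\Theta_1^\top\Theta_1+O_2$. The same holds for $V$. In the chart, the metric is therefore

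$$\gamma\big(S+\rho(Z,\Theta),\,S+\rho(Z,\Theta)\big)+\sum_j\operatorname{tr}(\Theta_jN_j\Theta_j^\top)+O_2,$$

with $\gamma$ and $N_j$ evaluated at $(U(Z_1),B',V(Z_2))$. Differentiating and using $\rho(H,\Theta)=-\rho(\Theta,H)$ gives (8).

If $S=0$, the first line of (8) vanishes and $DN_j^e[\xi]=0$. Moreover, $\frac12DN_1^e[G]=\operatorname{Sym}(G_0B^\top)$ and $\frac12DN_2^e[G]=\operatorname{Sym}(B^\top G_0)$. Substitution in (4) gives (9). For invariant $g$ and $\xi\in\mathcal D$, we have $DN_j[\xi]=0$. ∎

## 4 Geometric Connections at Every Point

### 4.1 Sandwich Inequalities with a Shift Depending Only on the Rank

Let $a_X$ and $b_X$ be the smallest and the largest of the eigenvalues of $N_1^{-1}N_1^e$ and $N_2^{-1}N_2^e$. Thus $\alpha\le a_X\le b_X\le\beta$. Define

$$\varepsilon_X(G)=\max_{j=1,2}\big\|N_j^{-1/2}\Lambda_j(G)N_j^{-1/2}\big\| .$$

**Theorem 3 (Optimal Sandwich Inequalities at Every Point).** Let $g$ be a block metric. Put $(k_0,k_1)=(s,n)$ if $g$ is invariant, and $(k_0,k_1)=(s+2r^2,\,n-r)$ otherwise.

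1. For every $f$ and $X$, (3) holds with shift $k_0$, error $\varepsilon_X(G)$ and coefficients $(a_X,b_X)$.
2. If $k_0\le k<k_1$, then the optimal error $\varepsilon_k(G)$ equals $\varepsilon_X(G)$ for every $G$.
3. At any shift $k<n$, part 1 fails for some $f$ if $a_X$ is increased or $b_X$ is decreased.

**Proof of Theorem 3.** Write $\mathcal AG=(H_1,T,H_2)$. Let $\mathcal D'=\mathcal D$ if $g$ is invariant. Otherwise let

$$\mathcal D'=\{\xi\in\mathcal D:\ H_1^\top\Theta_1=H_2^\top\Theta_2=0\}.$$

This subspace has codimension at most $k_0$. On it, by (6) and (9), the forms $g(\xi,\xi)$, $\|\xi\|_F^2$ and $E_G(\xi)$ all have the shape $\sum_j\operatorname{tr}(\Theta_jK_j\Theta_j^\top)$, with $K_j=N_j$, $N_j^e$ and $\Lambda_j(G)$ respectively. Theorem 2(1) now gives part 1. The min–max principle also gives $\varepsilon_k(G)\le\varepsilon_X(G)$ for $k\ge k_0$.

Choose $j$ and $y\ne0$ with $\Lambda_j(G)y=\pm\varepsilon_X(G)N_jy$. Consider the vectors of $\mathcal D'$ with $\Theta_j=xy^\top$, the other $\Theta$ being zero in the general case. They form a subspace on which $E_G=\pm\varepsilon_X(G)\,g$. Its dimension is at least $n-\operatorname{rank}H_j$, and at least $n$ if $g$ is invariant. Hence $\varepsilon_k(G)\ge\varepsilon_X(G)$ for $k<k_1$, which proves part 2.

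For part 3, take $f=\frac12\|\cdot-X\|_F^2$. Then $G=0$, every $\lambda_i$ equals $1$, and the $\mu_i$ are the eigenvalues of $\mathcal A$. Both $a_X$ and $b_X$ occur among these with multiplicity at least $n$. So $\mu_{k+1}\ge b_X$ and $\mu_{d-k}\le a_X$ for $k<n$. ∎

**Remark 1 (Only an $r\times r$ Block of the Gradient Matters).** For an invariant metric, $\varepsilon_X(G)$ depends only on $G_0$. The error thus vanishes whenever $U^\top\nabla f(X)V=0$, for example when $B$ minimizes $f(UBV^\top)$ for fixed $U,V$. This condition consists of $s$ equations, whereas stationarity consists of $d$.

**Theorem 4 (A Gap for the Least Shift).** Let $g$ be a block metric and $X\in\mathcal M$.

1. If $\Lambda_1(G)=\Lambda_2(G)=0$ for all $G\in T_X\mathcal M$, then (3) holds for every $f$ with shift $s$, zero error and coefficients $(a_X,b_X)$. In particular, $\kappa(X)\le s$.
2. Otherwise $\kappa(X)\ge n-1$.

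**Proof of Theorem 4.** In the first case, let $\xi\in\mathcal D$. Then $\mathcal A^{-1}\xi\in\mathcal D$, so (7) gives $DN_j[\xi]=2\Lambda_j(\mathcal A^{-1}\xi)=0$. By (9), every $E_G$ vanishes on $\mathcal D$, and Theorem 2(1) applies.

In the second case, note that the vectors $(H_1,T,H_2)$ with both $H_j$ of rank at most one span $T_X\mathcal M$. By linearity, $\varepsilon_X(G)>0$ for some $G$ such that $\mathcal AG$ has this form. The proof of Theorem 3(2) gives a subspace of dimension at least $n-1$ on which $E_G$ or $E_{-G}$ is positive definite. ∎

### 4.2 Classification of the Metrics with Zero Error

Let $\Phi:\mathbb R^r\to\mathbb R$ be smooth and symmetric under permutations, with partial derivatives $\Phi_i$ and $\Phi_{il}$. Let $c\in\mathbb R$, with $c=0$ in the PSD case. Assume that everywhere

$$\nabla^2\Phi\succ0,\qquad\Phi_i>0,\qquad\Phi_i+c>0 .$$

In an SVD frame with distinct singular values, evaluate the derivatives at $t=(\log\sigma_1,\dots,\log\sigma_r)$ and set

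$$\begin{gathered}N_1=\operatorname{diag}(\Phi_i),\qquad N_2=\operatorname{diag}(\Phi_i+c),\\ \gamma(S,S)=\sum_{i,l}\frac{\Phi_{il}}{2\sigma_i\sigma_l}S_{ii}S_{ll}+\sum_{i\ne l}\frac{\Phi_i-\Phi_l}{\sigma_i^2-\sigma_l^2}S_{il}^2 .\end{gathered}\tag{10}$$

**Lemma 1.** Formula (10) extends uniquely to a smooth invariant block metric on $\mathcal M$.

The proof is in Appendix A.1. We call these *potential metrics*. If $\nabla^2\Phi$ is diagonal everywhere, then $\Phi_i=\varphi(\sigma_i^2)$ for a single function $\varphi$ with $\varphi'>0$. We denote this metric by $g_{\varphi,c}$. In SVD frames it has

$$\gamma(S,S)=\sum_{i,l}\varphi[\sigma_i^2,\sigma_l^2]\,S_{il}^2.\tag{11}$$

The embedded metric corresponds to $\varphi(x)=x$ and $c=0$.

**Theorem 5 (Classification).** A block metric has $\Lambda_1\equiv\Lambda_2\equiv0$ on $\mathcal M$ if and only if it is a potential metric. Consequently, a potential metric has $\kappa\le s$ everywhere, and every other block metric has $\kappa\ge n-1$ somewhere.

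Invariance is not assumed here. It is part of the conclusion.

**Proof of Theorem 5.** Steps 1 and 2 prove necessity, and Step 3 proves sufficiency.

**Step 1.** Suppose that $\Lambda_j\equiv0$. We show that $N_j$ depends only on $B$. As in the proof of Theorem 4, $DN_j[\xi]=0$ for all $\xi\in\mathcal D$, in every frame.

Fix $B$, and also $V$ in the general case. Let $U$ consist of the first $r$ columns of $Q\in SO(p_1)$. Multiplying $Q$ on the right by rotations in a coordinate plane $(i,m)$, with $i\le r<m$, moves $U$ with velocity orthogonal to $U$. So it leaves $N_j$ unchanged. These rotations generate $SO(p_1)$, and every $U\in\mathrm{St}(r,p_1)$ arises from some $Q$ because $r<p_1$. Hence $N_j$ does not depend on $U$. The same argument applies to $V$.

Given this independence, $\Lambda_j\equiv0$ is equivalent to

$$DN_1[S]=\widehat SB^\top+B\widehat S^\top,\qquad DN_2[S]=B^\top\widehat S+\widehat S^\top B\qquad\text{for all }S,\tag{12}$$

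where $\widehat S=\mathcal A_0^{-1}S$.

**Step 2.** Take $B=\operatorname{diag}(\sigma_i)$ with $\sigma_i=e^{t_i}$, where $t\in\mathbb R^r$ is in any order. Changes of frame by sign matrices show that $N_1=\operatorname{diag}(v(t))$ and $N_2=\operatorname{diag}(w(t))$. The maps $v$ and $w$ are smooth, have positive entries, and commute with permutations.

More generally, $N_1=O\operatorname{diag}(v)O^\top$ whenever $BB^\top=O\operatorname{diag}(\sigma_i^2)O^\top$. The same holds for $N_2$, $w$ and $B^\top B$. At a diagonal $B$ with distinct entries, first-order perturbation of these eigendecompositions gives

$$DN_1[S]_{ii}=\sum_l\partial_lv_i\frac{S_{ll}}{\sigma_l},\qquad DN_1[S]_{il}=\frac{v_i-v_l}{\sigma_i^2-\sigma_l^2}(\sigma_lS_{il}+\sigma_iS_{li})\quad(i\neq l),$$

$$DN_2[S]_{ii}=\sum_l\partial_lw_i\frac{S_{ll}}{\sigma_l},\qquad DN_2[S]_{il}=\frac{w_i-w_l}{\sigma_i^2-\sigma_l^2}(\sigma_iS_{il}+\sigma_lS_{li})\quad(i\ne l).$$

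The diagonal entries of (12) therefore read

$$2\sigma_i\widehat S_{ii}=\sum_l\partial_lv_i\frac{S_{ll}}{\sigma_l}=\sum_l\partial_lw_i\frac{S_{ll}}{\sigma_l}.\tag{13}$$

By continuity, (13) holds for all $t$. It shows that $w-v$ is constant. By permutation symmetry, all entries of $w-v$ equal one number $c$, and $c=0$ in the PSD case.

Equation (13) also shows that the Gram matrix of $\gamma$ on the diagonal matrix units is $\big(\partial_lv_i/(2\sigma_i\sigma_l)\big)$. So the Jacobian of $v$ is symmetric and positive definite, and $v=\nabla\Phi$ with $\nabla^2\Phi\succ0$. For a permutation $P$, the function $\Phi(Pt)-\Phi(t)$ has zero gradient and vanishes at $0$. Thus $\Phi$ is symmetric.

For $i\ne l$, put $q=(\Phi_i-\Phi_l)/(\sigma_i^2-\sigma_l^2)$. The $(i,l)$ entries of (12) read

$$\begin{pmatrix}\sigma_l&\sigma_i\\\sigma_i&\sigma_l\end{pmatrix}\begin{pmatrix}\widehat S_{il}-qS_{il}\\\widehat S_{li}-qS_{li}\end{pmatrix}=0.\tag{14}$$

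Since $\sigma_i\ne\sigma_l$, we get $\widehat S_{il}=qS_{il}$. Together with (13) and $\gamma(S,S)=\langle S,\widehat S\rangle$, this is (10).

**Step 3.** A potential metric is invariant. In SVD frames with distinct singular values it satisfies (13) and (14), and hence (12). So $\Lambda_j=0$ on a dense subset of $\mathcal M$, and everywhere by continuity. The last assertion of the theorem follows from Theorem 4. ∎

### 4.3 Necessity of the Shift

The next result applies to all Riemannian metrics, whether or not they have the form (6). Its proof is in Appendix A.2.

**Theorem 6 (Rigidity).** Let $\mathcal O\subset\mathcal M$ be open and connected, and assume $p\ge3$ in the PSD case. Then $\kappa\equiv0$ on $\mathcal O$ if and only if $g$ is a constant multiple of the embedded metric on $\mathcal O$.

## 5 Geometric Connections in Fixed-rank PSD Matrix Optimization

The Bures–Wasserstein metric is the full-rank geometry with $W_Y=I$.

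**Theorem 7 (Connections for (1) at Every Point).**

1. Under the Bures–Wasserstein metric, (3) holds for all $f$ and $X$ with shift $r(r+1)/2$, zero error and coefficients $(2\sigma_r,2\sigma_1)$. Moreover, $\kappa(X)=r(r+1)/2$ at every $X$.
2. Under the same metric, for $0\le m<p$, (3) holds with shift $rm$, error $2\sigma_{m+1}(G)$ and coefficients $(2\sigma_r,4\sigma_1)$.
3. A full-rank geometry is a potential metric if and only if $W_Y$ is a constant multiple of $I$.
4. A polar geometry is a potential metric if and only if $V_B=2\varphi(B^2)$ and $W_B=\varphi'(B^2)^{1/2}$, where $\varphi,\varphi'>0$ on $(0,\infty)$ and, if $r\ge2$, $\varphi$ is a Möbius function.

**Proof of Theorem 7.** For $W_Y=I$, Proposition 1 gives $N_1=B/2$ and $\mathcal A_0S=2(BS+SB)$. This is $g_{\varphi,0}$ with $\varphi(x)=\sqrt x/2$. Theorems 4 and 5 give the inequality in part 1.

Let $\theta$ be the horizontal lift of $\xi=Y\theta^\top+\theta Y^\top$, so that $g(\xi,\xi)=\|\theta\|_F^2$. By [LLZ21a, Proposition 1], the quotient Hessian is $\nabla^2f[\xi,\xi]+2\langle\nabla f,\theta\theta^\top\rangle$. The embedded Hessian is the same expression with $\nabla f$ replaced by its normal part. Hence

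$$E_G(\xi)=2\langle G,\theta\theta^\top\rangle .$$

For $G=UU^\top$ this equals $2g$ on $\mathcal C$, so $\kappa=s$.

For part 2, require the columns of $\theta$ to be orthogonal to $m$ eigenvectors of $G$ whose eigenvalues are largest in absolute value. This imposes at most $rm$ conditions and gives $|E_G|\le2\sigma_{m+1}(G)g$. Apply Theorem 2(1) with $(\alpha,\beta)=(2\sigma_r,4\sigma_1)$.

For part 3, suppose that the metric is potential, and use an SVD frame. Then $A_1=BN_1^{-1}B$ is diagonal, so $\gamma$ has no terms $S_{ii}S_{ll}$ with $i\ne l$. Thus $g=g_{\varphi,0}$. Comparing coefficients of $S_{ii}^2$ gives $\varphi'(x)=\varphi(x)/(2x)$, so $\varphi$ is a multiple of $\sqrt x$. Then $A_1$ is a constant multiple of $B$, and $W_Y$ is a constant multiple of $I$. The converse follows from the first paragraph by scaling.

For part 4, equivariance of the weights makes $W_B=\operatorname{diag}(w_i)$ when $B$ is diagonal. Thus $\gamma(S,S)=\sum w_iw_lS_{il}^2$. By (10) and (11), the metric is potential exactly when the weights have the stated form and, if $r\ge2$,

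$$\varphi[x,y]^2=\varphi'(x)\varphi'(y).$$

Möbius functions satisfy this identity. Conversely, the identity at $y=1$ shows that

$$\frac1{\varphi(x)-\varphi(1)}-\frac1{\varphi'(1)(x-1)}$$

has zero derivative. This function extends smoothly across $x=1$, so it is constant and $\varphi$ is Möbius. ∎

Table 1 evaluates our results for the PSD metrics tabulated in [LLZ21a]. All are invariant and have $\Lambda_1=\omega\operatorname{Sym}(G_0B)$ for a constant $\omega$.

| Geometry | $N_1$ | $\omega$ | [LLZ21a]: FOSPs, shift $0$ | Every point, shift $s$ | Error at most | $\kappa$ |
|---|---|---|---|---|---|---|
| Full-rank, $W_Y=I$ | $B/2$ | $0$ | $2\sigma_r,\ 4\sigma_1$ | $2\sigma_r,\ 2\sigma_1$ | $0$ | $s$ |
| Full-rank, $W_Y=2Y^\top Y$ | $B^2$ | $1$ | $1,\ 2$ | $1,\ 1$ | $\lVert G_0\rVert/\sigma_r$ | $\ge d-s$ |
| Polar, $V_B=I$, $W_B=B^{-1}$ | $I/2$ | $-1$ | $\sigma_r^2,\ 2\sigma_1^2$ | $2\sigma_r^2,\ 2\sigma_1^2$ | $2\sigma_1\lVert G_0\rVert$ | $\ge d-s$ |
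| Polar, $V_B=2B^2$, $W_B=I$ | $B^2$ | $0$ | $1,\ 1$ | $1,\ 1$ | $0$ | $0$ |

*Table 1. Gap coefficients, errors and least zero-error shifts for (1).*

The entries follow from Proposition 1 and (7). A constant $N_1$ gives $\omega=-1$. The second row has $N_1=N_1^e$ and $\mathcal A_0=2\,\mathrm{Id}$, and the last row is the embedded metric. For the lower bounds on $\kappa$, take $G=UU^\top$. Then $\Lambda_1=\omega B$, so $E_G$ is definite on $\mathcal D$ whenever $\omega\neq0$.

**Remark 2 (Interlacing in Rank One).** For $r=1$, Theorem 7(1) reads $2\sigma_1\lambda_{i+1}\le\mu_i\le2\sigma_1\lambda_{i-1}$. After rescaling, the spectrum of the Euclidean Hessian of $y\mapsto f(yy^\top)$ interlaces the embedded spectrum at every $y\ne0$.

## 6 Geometric Connections in Fixed-rank General Matrix Optimization

For an integer $m\ge2$, the deep linear network metric of depth $m$ [BRTW19] is defined by

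$$\mathcal AG=\sum_{u=1}^m(XX^\top)^{(m-u)/m}\,G\,(X^\top X)^{(u-1)/m}.$$

**Theorem 8 (Connections for (2) at Every Point).**

1. The potential metrics among the full-rank geometries are the $g_{\varphi,c}$ with $\varphi(x)(\varphi(x)+c)=\tau x$, where $\tau>0$ and $c\in\mathbb R$.
2. The potential metrics among the subspace-projection geometries are those with $W_Y=\tau I$ and $V_Y=\tau Y^\top Y-cI$, where $\tau>0$ and $c\le0$.
3. The polar geometry of [LLZ21a] is not a potential metric.
4. The depth-$m$ metric is $g_{\varphi,0}$ with $\varphi(x)=x^{1/m}$.

The metrics in parts 1, 2 and 4 satisfy (3) for all $f$ and $X$, with shift $r^2$, zero error and coefficients $(a_X,b_X)$. If $p_1\ge2r$, each has $\kappa\equiv r^2$, except for the multiples of the embedded metric ($c=0$ in part 2).

**Proof of Theorem 8.** We work in SVD frames.

**Step 1: identification of the metrics.** If a full-rank geometry is potential, then $A_1=BN_2^{-1}B$ and $A_2=BN_1^{-1}B$ are diagonal. As in Theorem 7, this forces $g=g_{\varphi,c}$. Comparing coefficients of $S_{ii}^2$ gives

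$$\varphi'(x)\Big(\frac x{\varphi(x)}+\frac x{\varphi(x)+c}\Big)=1,$$

which integrates to $\varphi(\varphi+c)=\tau x$. Conversely, this relation gives $\varphi[x,y]=\tau/(\varphi(x)+\varphi(y)+c)$. Hence the weights defined by $A_1=\varphi(BB^\top)/\tau$ and $A_2=(\varphi(B^\top B)+cI)/\tau$ produce $g_{\varphi,c}$.

If a subspace-projection geometry is potential, then $W_Y=B^{-1}N_2B^{-1}$ is diagonal. Again $g=g_{\varphi,c}$, now with $\varphi'=(\varphi+c)/x$. Thus $\varphi(x)=\tau x-c$, and positivity forces $\tau>0$ and $c\le0$. This gives the stated weights, and the converse follows by substitution.

The polar geometry has $N_1=I$, which is incompatible with $\nabla^2\Phi\succ0$.

For the depth-$m$ metric, summing a geometric series shows that $\mathcal A_0$ divides $S_{il}$ by $\varphi[\sigma_i^2,\sigma_l^2]$. Only the term $u=m$ acts on $\Theta_1$, and only $u=1$ acts on $\Theta_2$. This gives $N_1=N_2=B^{2/m}$.

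The sandwich inequalities now follow from Theorems 4 and 5.

**Step 2: sharpness of the shift.** Put $\chi(x)=\varphi(x)/x$. In the three families, $\chi$ equals $\tau/(\varphi+c)$, $\tau-c/x$ and $x^{1/m-1}$. Apart from the stated exception, $\chi'$ never vanishes.

Since $p_1\ge2r$, there is a rank-$r$ matrix $H\in\mathbb R^{p_1\times r}$ with $U^\top H=0$. Take $G=(HN_1B^{-2},0,0)$, so that $\mathcal AG=(H,0,0)$. By (8) and (12),

$$\Gamma_g(\xi,\mathcal AG)=2\langle H,\Theta_1\operatorname{Skew}(\widehat SB)\rangle+2\langle H,\Theta_1\operatorname{Sym}(\widehat SB)\rangle=2\langle H,\Theta_1\widehat SB\rangle .$$

The same computation for the embedded metric gives $\Gamma_e(\xi,G)=2\langle H,\Theta_1SB^{-1}N_1\rangle$. Hence $E_G(\xi)=2\langle H,\Theta_1\mathcal R(S)\rangle$, where

$$\mathcal R(S)_{il}=\sigma_l\big(\chi(\sigma_l^2)-\varphi[\sigma_i^2,\sigma_l^2]\big)S_{il}=-\sigma_l\sigma_i^2\,\chi[\sigma_i^2,\sigma_l^2]\,S_{il}.$$

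All these coefficients are nonzero, so $S\mapsto H\mathcal R(S)^\top$ is injective. On the $r^2$-dimensional space of vectors $(H\mathcal R(S)^\top,S,0)$, the form $E_G$ equals $2\|H\mathcal R(S)^\top\|_F^2$ and is positive definite. Thus $\kappa\ge r^2$. ∎

In part 1 with $\tau=1$, both weights equal $I$ at factorizations satisfying $R^\top R-L^\top L=cI$. The metrics in part 2 with $c<0$ are, up to scaling and transposition, those of [RB24] restricted to rank $r$.

Table 2 covers the general-case metrics tabulated in [LLZ21a]. All are invariant and have $\Lambda_1=\omega_1\operatorname{Sym}(G_0B^\top)$ and $\Lambda_2=\omega_2\operatorname{Sym}(B^\top G_0)$.

| Geometry and weights $(V_\bullet,W_\bullet)$ | $N_1,N_2$ | $\omega_1,\omega_2$ | Every point, shift $s$ | Error at most | $\kappa$ |
|---|---|---|---|---|---|
| Full-rank, $((R^\top R)^{-1},(L^\top L)^{-1})$ | $I,\ I$ | $-1,-1$ | $\sigma_r^2,\ \sigma_1^2$ | $\sigma_1\lVert G_0\rVert$ | $\ge d-s$ |
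| Full-rank, $(L^\top L,R^\top R)$ | $N_1^e,\ N_2^e$ | $1,1$ | $1,\ 1$ | $\lVert G_0\rVert/\sigma_r$ | $\ge d-s$ |
| Polar, $(I,B^{-1})$ | $I,\ I$ | $-1,-1$ | $\sigma_r^2,\ \sigma_1^2$ | $\sigma_1\lVert G_0\rVert$ | $\ge d-s$ |
| Subspace, $(I,I)$ | $I,\ N_2^e$ | $-1,0$ | $\min(\sigma_r^2,1),\ \max(\sigma_1^2,1)$ | $\sigma_1\lVert G_0\rVert$ | $\ge r(p_1-r)$ |
| Subspace, $(I,(Y^\top Y)^{-1})$ | $I,\ I$ | $-1,-1$ | $\sigma_r^2,\ \sigma_1^2$ | $\sigma_1\lVert G_0\rVert$ | $\ge d-s$ |
| Subspace, $(Y^\top Y,I)$ | $N_1^e,\ N_2^e$ | $0,0$ | $1,\ 1$ | $0$ | $0$ |

*Table 2. Gap coefficients, errors and least zero-error shifts for (2). In the first three rows, the upper coefficient is half of the unshifted one in [LLZ21a].*

The entries again follow from Proposition 1 and (7), with $\mathcal A_0=2\,\mathrm{Id}$ in the second row and $\mathcal A_0=\mathrm{Id}$ in the fourth and sixth. For the bounds on $\kappa$, take $G=UV^\top$ in an SVD frame. Then $\Lambda_j=\omega_jB$, so $E_G$ is definite on the sum of the blocks with $\omega_j\ne0$.

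## 7 Conclusion and Discussions

The connection between embedded and quotient Hessians extends from stationary points to the whole manifold, at the price of an index shift that depends only on the rank. The remaining error is the norm of an explicit $r\times r$ matrix, and it vanishes identically precisely for the potential metrics.

This gives a criterion for comparing geometries that gap coefficients at FOSPs do not detect. The metric $W_Y=2Y^\top Y$ has coefficients $(1,2)$, yet away from FOSPs it can change the signs of all but at most $s$ Hessian eigenvalues. The Bures–Wasserstein coefficients depend on the conditioning of $X$, yet that metric changes the number of negative eigenvalues by at most $s$.

Two questions remain. We have only lower bounds on $\kappa$ for non-potential metrics. Also, outside the class of block metrics, we have classified only the case $\kappa\equiv0$.

## Appendix A: Additional Proofs in Section 4

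### A.1 Proof of Lemma 1

Glaeser's theorem [Gla63] states that a smooth symmetric function on $\mathbb R^r$ is a smooth function of the elementary symmetric polynomials, and hence of the first $r$ power sums. Apply it to $\Phi$ as a function of $(\sigma_i^2)$, after multiplying by a symmetric cutoff. Near any given point we obtain

$$\Phi=F(\pi_1,\dots,\pi_r),\qquad\pi_m=\operatorname{tr}(BB^\top)^m,$$

with $F$ smooth. By the chain rule, (10) agrees with

$$N_1=\sum_m2mF_m(BB^\top)^m,\qquad N_2=cI+\sum_m2mF_m(B^\top B)^m,$$

$$\gamma(S,S)=\sum_m2mF_m\sum_{u=0}^{m-1}\big\langle S,(BB^\top)^uS(B^\top B)^{m-1-u}\big\rangle+\frac12\sum_{m,m'}F_{mm'}\,D\pi_m[S]\,D\pi_{m'}[S].$$

These expressions are smooth in $B$ and compatible with changes of frame. Matrices with distinct singular values are dense, so the local extensions are unique and agree on overlaps.

It remains to check that the coefficients of $S_{il}^2$, $i\neq l$, stay positive when singular values coincide. Let $z$ be the difference of the $i$th and $l$th coordinate vectors, and let $t'$ be $t$ with those two entries exchanged. By symmetry, $\nabla\Phi(t)-\nabla\Phi(t')=(\Phi_i-\Phi_l)z$. Hence

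$$\frac{\Phi_i-\Phi_l}{t_i-t_l}=\frac12\int_0^1z^\top\nabla^2\Phi\big(t'+u(t-t')\big)z\,du .$$

The right side is continuous and positive for all $t$. So is the continuous extension of $(t_i-t_l)/(e^{2t_i}-e^{2t_l})$. Their product is the coefficient in question. ∎

### A.2 Proof of Theorem 6

Constant multiples of a metric have the same connection, which proves sufficiency. Conversely, suppose that $\kappa\equiv0$ on $\mathcal O$. Then $E_G=0$ for all $G$, so the two torsion-free connections coincide. Both metrics are parallel for this connection $\nabla$, and therefore so is $\mathcal A$.

**Step 1: $\mathcal A$ preserves $\mathcal C$ and $\mathcal D$.** A parallel operator commutes with every curvature operator $\mathsf R(\xi,\eta)$. Hence $\langle\mathsf R(\xi,\eta)\zeta,\zeta'\rangle=0$ when $\zeta,\zeta'$ lie in different eigenspaces of $\mathcal A$. By pair symmetry, the same holds when $\xi,\eta$ do. Taking the trace in an eigenbasis of $\mathcal A$ shows that $\mathcal A$ commutes with the Ricci operator of the embedded metric.

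The chart in Proposition 2 gives $\mathrm{II}(\xi,\eta)=\Theta_1BH_2^\top+H_1B\Theta_2^\top$. For an orthonormal basis $(\zeta_u)$, the Gauss equation reads

$$\operatorname{Ric}(\xi,\xi)=\sum_u\Big(\langle\mathrm{II}(\xi,\xi),\mathrm{II}(\zeta_u,\zeta_u)\rangle-\|\mathrm{II}(\xi,\zeta_u)\|_F^2\Big).$$

In the general case, a basis adapted to the three blocks has $\mathrm{II}(\zeta_u,\zeta_u)=0$. So $\operatorname{Ric}$ is negative semidefinite, with kernel $\{\xi:\mathrm{II}(\xi,\cdot)=0\}=\mathcal C$.

In the PSD case, use an SVD frame and an orthonormal basis $x_1,\dots,x_n$ of $\ker X$. An orthonormal basis of $\mathcal D$ consists of the vectors $\zeta_{mi}$ whose $\Theta_1$ has $i$th column $x_m/(\sqrt2\sigma_i)$ and other columns zero. If $\theta_i$ is the $i$th column of the block $\Theta_1$ of $\xi$, then

$$\mathrm{II}(\zeta_{mi},\zeta_{mi})=\frac{x_mx_m^\top}{\sigma_i},\qquad\mathrm{II}(\xi,\zeta_{mi})=\frac{\theta_ix_m^\top+x_m\theta_i^\top}{\sqrt2}.$$

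Therefore

$$\operatorname{Ric}(\xi,\xi)=\sum_i\big(2\sigma_i\operatorname{tr}B^{-1}-n-1\big)\|\theta_i\|^2 .$$

For $r=1$, the coefficient is $1-n$, which is nonzero because $p\ge3$. For $r\ge2$, each coefficient is a nonconstant rational function of the singular values.

In all cases, $\ker\operatorname{Ric}=\mathcal C$ on a dense set. By continuity, $\mathcal A$ preserves $\mathcal C$ throughout $\mathcal O$. Being self-adjoint, it also preserves $\mathcal D$. Let $\mathcal A_0$ denote its action on the block $S$.

**Step 2: $\mathcal A$ is scalar.** Let $\zeta$ be a section of $\mathcal C$ with value $USV^\top$ at $X$, and let $\xi=(\Theta_1,0,\Theta_2)$. By the product rule in a local frame, the $\mathcal D$-component of $\nabla_\xi\zeta$ is

$$J(\xi,S)=\Theta_1SV^\top+US\Theta_2^\top .$$

Since $\mathcal A$ is parallel, $\mathcal AJ(\xi,S)=J(\xi,\mathcal A_0S)$. Taking $S=B$ gives $\mathcal A\xi=J(\xi,S_0)$ for all $\xi\in\mathcal D$, where $S_0=\mathcal A_0B$. Apply this formula to the vector $J(\xi,S)$ and compare the two off-diagonal blocks. We obtain

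$$\mathcal A_0S=SB^{-1}S_0=S_0B^{-1}S\qquad\text{for all }S .$$

Taking $S=I$ shows that $B^{-1}S_0=S_0B^{-1}$. This matrix then commutes with every symmetric $S$, so it equals $\tau I$ for some $\tau$. Hence $\mathcal A=\tau\,\mathrm{Id}$. Finally, $\tau$ is constant because $\mathcal A$ is parallel and $\mathcal O$ is connected. ∎
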